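# Sharp Sampling Thresholds for K-means on Arbitrary Sparsified Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many entries K-means needs when the data are preconditioned and each sample is then reduced to its own random set of $m$ out of $p$ coordinates. We assume no generative model, separation, low rank or boundedness. Let $s\ge\varepsilon^{-2}$ be the smallest cluster size allowed and put $\kappa=p/s$. The costs of all clusters of at least $s$ samples can be recovered simultaneously to relative error $\varepsilon$ at the threshold
$$m=\widetilde\Theta\Big(\varepsilon^{-2}+\min\big\{(\kappa/\varepsilon)^{2/3},\ \kappa^{1/2}\varepsilon^{-4/3}\big\}\Big).$$
This is also the threshold for $(1+\varepsilon)$-optimal assignments. For assignments together with centers the threshold is $\widetilde\Theta(\varepsilon^{-2}+\kappa/\varepsilon)$, and no scheme taking $m$ data-independent linear measurements of each sample does better. Neither threshold depends on the number of clusters. A new decoder is necessary, because the minimizers of the existing sparsified K-means objective have unbounded approximation ratio. The optimal decoder uses exhaustive search. We also give a semidefinite version that needs more entries.

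## I. Introduction

K-means partitions $n$ samples in $\mathbb R^p$ into $K$ clusters so as to minimize the total squared distance from the samples to their cluster centers. When the data cannot be stored or revisited, both the assignments and the centers must be computed from a compressed copy.

Pourkamali-Anaraki and Becker [1] proposed a simple one-pass compression: apply a randomized orthogonal transform, then keep $m$ random entries of each sample, chosen independently across samples. They bounded the error of one center update for a given cluster and observed good accuracy in experiments. Their analysis leaves open whether the retained entries determine a near-optimal clustering of the original data, and how large $m$ must be.

The usual dimension-reduction arguments do not answer this. If $m\ll\sqrt p$, most pairs of samples have no coordinate in common, so their distance cannot be measured. Moreover, a clustering algorithm chooses its clusters after seeing which coordinates were kept. It can therefore hide a costly sample among others that never observe the same coordinates.

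We show that the cost of every sufficiently large cluster can nevertheless be recovered to relative error, and we find the number of entries required.

Section II discusses earlier work and Section III collects preliminaries. Sections IV and V construct the estimators, and Section VI applies them to K-means. Section VII proves the lower bounds.

### A. Setup

The data $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{p\times n}$ are fixed and arbitrary, with $n\ge2$. As in [1], let $\mathbf y_i=\mathbf H\mathbf D\mathbf x_i$, where $\mathbf H$ is an orthonormal Hadamard or DCT matrix and $\mathbf D$ is a diagonal matrix of independent random signs. The sets $S_1,\dots,S_n$ are independent uniform $m$-subsets of $[p]$. A *decoder* receives $\mathbf D$, these sets, and the entries $y_{ij}$ of $\mathbf y_i$ for $j\in S_i$. The compression factor is $\gamma=m/p$.

For an array $F$ on $[n]\times[n]$, let $F(A,B)$ be its average over $A\times B$. Put $d(i,k)=\|\mathbf x_i-\mathbf x_k\|_2^2$. A cluster $I\subseteq[n]$ has mean $\bar{\mathbf x}_I$, and
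$$\operatorname{cost}_{\mathbf X}(I):=\sum_{i\in I}\|\mathbf x_i-\bar{\mathbf x}_I\|_2^2=\tfrac12|I|\,d(I,I).$$
We also use the identity
$$d(A,B)=\tfrac12d(A,A)+\tfrac12d(B,B)+\|\bar{\mathbf x}_A-\bar{\mathbf x}_B\|_2^2.\tag{1}$$

Let $\mathrm{OPT}_{K,s}$ be the least total cost of a partition into $K$ clusters of at least $s$ samples each. It equals the ordinary K-means optimum whenever some optimal partition has no smaller cluster. Define $\kappa=p/s$ and
$$\Phi(\varepsilon,\kappa)=\varepsilon^{-2}+\min\big\{(\kappa/\varepsilon)^{2/3},\ \kappa^{1/2}\varepsilon^{-4/3}\big\}.$$

Throughout, $\ell=C_0\log(np)$. The constants $c,C,C_1,\dots$ and those hidden by $\lesssim$ are absolute and do not depend on $C_0$, which is chosen last. *With high probability* means with failure probability at most $(np)^Ce^{-c\ell}$. For large $C_0$ this is below $(np)^{-10}$. We do not optimize powers of $\ell$.

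### B. Contributions

Our main result, Theorem 5, is an analogue of the Johnson–Lindenstrauss lemma for independent sampling. From $m\ge\ell^{20}\Phi(\varepsilon,\kappa)$ entries per sample, a decoder builds a surrogate data set in which every cluster of at least $s$ samples has its true cost up to a factor $1\pm\varepsilon$. One surrogate serves all $K$ and any further constraints on the partition. Theorem 6 obtains a surrogate from semidefinite programs of polynomial size.

Theorem 11 turns the surrogate into a one-pass guarantee for K-means, and Theorem 12 gives matching lower bounds. Up to logarithms, the thresholds for $m$ are as follows.

| Range | Assignments | Assignments and centers |
|---|---|---|
| $\kappa\le\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}+\kappa/\varepsilon$ |
| $\varepsilon^{-2}\le\kappa\le\varepsilon^{-4}$ | $(\kappa/\varepsilon)^{2/3}$ | $\kappa/\varepsilon$ |
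| $\kappa\ge\varepsilon^{-4}$ | $\kappa^{1/2}\varepsilon^{-4/3}$ | $\kappa/\varepsilon$ |

The last column is a lower bound for every data-independent choice of $m$ linear measurements per sample. The compression of [1] is therefore optimal in this class for the task it was designed for. Its clustering objective, however, has no worst-case guarantee (Proposition 10).

For fixed $\varepsilon$, assignments need only about the square root of the number of entries that centers need. When $p\gg n^2/s$, they can be found although most coordinates are observed in no sample at all.

## II. Related Work

### A. Comparison with dimension reduction and column sampling

A single random map applied to all samples preserves K-means costs [2]–[4]. Makarychev, Makarychev and Razenshteyn [5] showed that $O(\varepsilon^{-2}\log(K/\varepsilon))$ dimensions suffice. Such a map gives assignments without a condition on cluster sizes, but it does not give centers in $\mathbb R^p$. One could combine a shared map with independent sampling to obtain both. Our results show that the shared part is unnecessary up to logarithms. They also cover missing entries, where it is unavailable.

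Keeping a uniform subset of the columns gives no assignments for the discarded samples. The recent guarantees of Carmel and Krauthgamer [6] for this method assume balance and separation when $K\ge2$. General streaming algorithms may adapt to the data and lie outside our model. For their space complexity, including a $\widetilde\Omega(Kp/\varepsilon)$ lower bound for centers, see [7].

### B. Comparison with clustering of incomplete data

The objective of [1] is the k-POD objective [8] applied to preconditioned data. Terada and Guan [9] showed that its minimizers need not converge to the K-means centers. Guan [10] proved additive excess-risk bounds for this objective on bounded data, and convergence to the true centers under separation in every coordinate.

The order $\sqrt\kappa$ is known in structured models. It appears in one-sided recovery of unbalanced low-rank matrices [11], [12]. The closest work is that of Even [13] on Gaussian mixtures with missing entries. It has a connectivity threshold $\gamma\asymp\sqrt{K\log K/(np)}$, which is $m\asymp\sqrt{\kappa\log K}$ for $s=n/K$. To our knowledge, relative-error guarantees for arbitrary data at this order, and the dependence on $\varepsilon$, are new.

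### C. Techniques

We use several known ideas: trimming over-represented rows [14], decomposing a cluster into rings [15], Maurey's empirical method [16], and Assouad's method [17]. The ring decomposition normally starts from an approximate clustering and known distances. Here the rings themselves must be found from the sparsified data.

## III. Preliminaries

Define
$$z_j(i,k)=p\,(y_{ij}-y_{kj})^2.$$
Its average over $j\in[p]$ is $d(i,k)$. The decoder can evaluate it when $j\in S_i\cap S_k$.

**Lemma 1** (Flatness). *With high probability,*
$$z_j(i,k)\le\ell\,d(i,k)\qquad\text{for all }i,k,j.\tag{2}$$

*Proof.* By [1, Theorem 1], $\mathbb P\{|(\mathbf{HDx})_j|\ge t\|\mathbf x\|_2/\sqrt p\}\le2e^{-t^2/4}$ for each fixed $\mathbf x\neq\mathbf 0$. Take $t^2=\ell$ and a union bound over coordinates and differences $\mathbf x_i-\mathbf x_k$. ∎

In the upper bounds we condition on $\mathbf D$ and assume (2).

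**Remark.** This is the only property of the preconditioner that we use. The upper bounds therefore also hold for untransformed data with randomly missing entries, provided $\ell$ is enlarged until (2) holds.

A *mask* is an $n\times p$ array of independent Bernoulli variables of mean $\nu=m/(24p)$.

**Lemma 2** (Independent masks). *If $m\ge\ell$, the decoder can generate twelve independent masks that, with high probability, select only observed entries.*

*Proof.* For each $i$, draw twelve independent Bernoulli$(\nu)$ subsets of $[p]$, with union $U$. Since $\mathbb E|U|\le m/2$, we have $|U|\le m$ except with probability $2e^{-cm}$. In that case, relabel the subsets through a uniform random injection $U\to S_i$. As $S_i$ is uniform, this is a uniform injection into $[p]$, so the joint law of the subsets is unchanged. If $|U|>m$, leave them as they are. ∎

Each stage of the decoder uses *fresh* masks. Objects built at earlier stages may then be treated as fixed.

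## IV. The Block Average Estimator

We first estimate averages of a bounded array over all blocks $A\times B$ at once. The plain empirical average fails, because $A$ and $B$ may consist of samples that all observe one coordinate. We discard such coordinates separately for each $A$.

Fix a nonempty $\Omega\subseteq[p]$ and numbers $f_j(i,k)\in[-1,1]$, each computable from $y_{ij}$ and $y_{kj}$. Let $F$ be the average of $f_j$ over $j\in\Omega$. Given two fresh masks $\xi,\xi'$ and a set $A$ of size $a$, put
$$M=\nu|\Omega|,\qquad N_j=\sum_{i\in A}\xi_{ij},\qquad\tau=7\nu a+\ell,$$
and
$$T(A,B)=\frac1{\nu Ma|B|}\sum_{j\in\Omega:\,N_j\le\tau}\ \sum_{i\in A}\sum_{k\in B}\xi_{ij}\xi'_{kj}f_j(i,k).$$

**Lemma 3.** *Let $\mathcal A$ be a fixed family of at most $e^{h\ell}$ sets of size $a$, and let*
$$\delta=C_1\ell\sqrt{\Big(\frac1M+\frac1{\nu Ma}\Big)\Big(1+\frac h{|B|}\Big)}.$$
*Replace $T(A,B)$ by zero when $\delta>1$. With high probability, $|T(A,B)-F(A,B)|\le\delta$ for all $A\in\mathcal A$ and all nonempty $B\subseteq[n]$.*

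*Proof.* Only the case $\delta\le1$ needs proof, so assume $M\ge C_1^2\ell^2$. By Bernstein's inequality (Theorem A1), with high probability, for all $i,k$,
$$\Big|\frac1M\sum_{j\in\Omega}\xi_{ij}f_j(i,k)-F(i,k)\Big|\lesssim\sqrt{\ell/M},\qquad\sum_{j\in\Omega}\xi_{ij}\le2M.\tag{3}$$

Let $W_A=\sum_{j\in\Omega}N_j\mathbb 1\{N_j>\tau\}$ count the discarded entries. Its terms are independent, and
$$\mathbb E\,e^{N_j\mathbb 1\{N_j>\tau\}}\le1+e^{-\tau}\,\mathbb E\,e^{2N_j}\le1+e^{-\tau+(e^2-1)\nu a}\le1+e^{-\ell}.$$
Thus $\mathbb E\,e^{W_A}\le e$. A union bound over at most $n^a\le e^{a\ell}$ sets gives $W_A\le4a\ell$ for all $A$, with high probability. With (3), this yields
$$\big|\mathbb E[T(A,B)\mid\xi]-F(A,B)\big|\lesssim\sqrt{\ell/M}+\ell/M.$$

Now condition on $\xi$. The sum defining $T$ has the form $\sum_{k\in B}\sum_j\xi'_{kj}g_{kj}$ with $|g_{kj}|\le N_j\mathbb 1\{N_j\le\tau\}$. Its terms are bounded by $\tau$, and its variance is at most $2\nu|B|\tau Ma$. Apply Bernstein's inequality with $u=(h+3|B|)\ell$. Except with probability $2e^{-u}$, the deviation of $T$ from its conditional mean is $\lesssim\sqrt w+w$, where
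$$w=\frac{u\tau}{\nu Ma|B|}\lesssim\frac{\delta^2}{C_1^2}.$$
The failure probabilities sum to at most $\sum_{b\ge1}2n^be^{-3b\ell}\le4e^{-2\ell}$. Taking $C_1$ large finishes the proof. ∎

For a suitable constant $C_2\ge1$, define
$$\theta=C_2\ell\sqrt{\frac1m+\frac\kappa{m^2}},\qquad\theta_\Omega=\theta\sqrt{p/|\Omega|}.$$

**Corollary 4.** *With high probability, the decoder has estimates of $F(A,B)$ with the following errors.*

*(a) If each $f_j$ is symmetric, the error is at most $\theta_\Omega\sqrt{s/\min(|A|,|B|)}$ for all nonempty $A,B$ of size at most $s$.*

*(b) For a fixed family of at most $e^{h\ell}$ sets $A$ of size $a\le s$, the error is at most $\theta_\Omega\sqrt{(s/a)(1+h/|B|)}$ for all its members and all nonempty $B$.*

*Proof.* Part (b) is Lemma 3. For (a), apply that lemma for each $a\le s$ to the family of all $a$-sets, with $h=a\le|B|$. Use one estimate for each unordered pair $\{A,B\}$. ∎

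We apply the corollary at most $(np)^C$ times, so all applications hold simultaneously. Arrays with other bounds are handled by rescaling. Since $T$ is linear in $f$, the decoder need not know the scaling factor.

## V. The Cluster Cost Estimator

Call $\widehat{\mathbf X}\in\mathbb R^{n\times n}$ an *$(\varepsilon,s)$-surrogate* of $\mathbf X$ if
$$(1-\varepsilon)\operatorname{cost}_{\mathbf X}(I)\le\operatorname{cost}_{\widehat{\mathbf X}}(I)\le(1+\varepsilon)\operatorname{cost}_{\mathbf X}(I)\qquad\text{for all }I\subseteq[n]\text{ with }|I|\ge s.$$

**Theorem 5.** *Let $0<\varepsilon\le1/2$, $\varepsilon^{-2}\le s\le n$ and $m\ge\ell^{20}\Phi(\varepsilon,\kappa)$. There is a decoder that, for every $\mathbf X$, returns an $(\varepsilon,s)$-surrogate with high probability.*

**Theorem 6.** *Let $0<\varepsilon\le1/2$, $2\le s\le n$ and*
$$m\ge\ell^{20}\,\frac{n+\sqrt{np}}{\varepsilon^2s}.$$
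*Then the same conclusion holds for a decoder that uses polynomially many arithmetic operations and semidefinite feasibility problems of polynomial size.*

When $n/s$ is bounded, Theorem 6 attains the optimal threshold up to logarithms if $\varepsilon$ is fixed or if $p\lesssim n$. Its proof is in Appendix B. The rest of this section proves Theorem 5.

### A. Anchors and rings

Corollary 4 gives additive errors. To make them relative, we find for every cluster a nearby set whose diameter is comparable to the spread of that cluster.

**Lemma 7** (Anchors). *Suppose $\theta\le1/(256\ell)$. Using six masks, the decoder can construct at most $(np)^C$ sets $B$ of size $\lceil s/2\rceil$, called anchors, and numbers $e_B(i),\rho_B(i)\ge0$. With high probability they satisfy:*

*(a) For every anchor $B$ and every $i\in[n]$,*
$$\max_{k\in B}d(i,k)\le\rho_B(i)^2,\qquad|e_B(i)-d(i,B)|\le2\ell\theta\,\rho_B(i)^2.$$

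*(b) For every $I$ of size $s$, some anchor satisfies $\frac1s\sum_{i\in I}\rho_B(i)^2\lesssim\ell\,d(I,I)$.*

*Proof.* For $v\ge0$, let $F^v(i,k)$ be the fraction of coordinates with $z_j(i,k)>v$. The triangle inequality in each coordinate gives
$$F^{4v}(i,k)\le F^v(o,i)+F^v(o,k)\qquad\text{for all }o,i,k.\tag{4}$$
By (2), $d(i,k)\le v+\ell\,d(i,k)F^v(i,k)$. Hence
$$F^v(i,k)\le1/(2\ell)\quad\Longrightarrow\quad d(i,k)\le2v.\tag{5}$$
Put $\alpha=1/(64\ell)$. The decoder performs two steps for every $v\ge0$.

*Step 1.* Use Corollary 4(a) to estimate $F^v$ and $F^{4v}$ within $\alpha/2$ on all blocks whose sides have sizes between $s/2$ and $s$. Find nonnegative arrays $P,Q$ that agree with the respective estimates within $\alpha/2$ and satisfy $Q(i,k)\le P(o,i)+P(o,k)$ for all $o,i,k$. The true arrays are feasible by (4). On all these blocks, any solution has
$$|P(A,A')-F^v(A,A')|\le\alpha,\qquad|Q(A,A')-F^{4v}(A,A')|\le\alpha.\tag{6}$$

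*Step 2.* For each $o\in[n]$, let $A_o$ consist of the $\lceil s/2\rceil$ indices $i$ with smallest $P(o,i)$. With fresh masks, estimate $F^{4v}(A_o,k)$ within $\alpha$ for every $k$, using Corollary 4(b) with $h=0$. Let $B_o$ be the set of $k$ whose estimate is at most $15\alpha$. If $|B_o|\ge\lceil s/2\rceil$, keep a subset of that size as an anchor.

We use the same four masks for all $v$ and break ties deterministically. The two indicator arrays take at most $2n^2p+1$ joint values as $v$ varies, which justifies the union bound. The decoder only has to try $v=0$ and $v\in\{z,z/4\}$ for the observed values $z=z_j(i,k)$. Every other $v$ repeats one of these runs.

Fix $I$ of size $s$ and consider $v=d(I,I)/\alpha$. Markov's inequality gives $F^v(I,I)\le\alpha$, and this also holds if $v=0$. By (6), some $o\in I$ has $P(o,I)\le2\alpha$. More than half of $I$ then has $P(o,i)\le4\alpha$, so this bound holds throughout $A_o$. Consequently $Q(A_o,I)\le6\alpha$ and $F^{4v}(A_o,I)\le7\alpha$. More than half of the $k\in I$ therefore have $F^{4v}(A_o,k)\le14\alpha$, and they belong to $B_o$.

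Every $k\in B_o$ has $F^{4v}(A_o,k)\le16\alpha$. Averaging (4) over $A_o$ gives $F^{16v}(k,k')\le32\alpha=1/(2\ell)$ for $k,k'\in B_o$. Thus $d(k,k')\le32v$ by (5), and for every $i$,
$$\max_{k\in B_o}d(i,k)\le2d(i,B_o\cap I)+64v\le4d(i,I)+64v.\tag{7}$$

*Step 3.* For an anchor $B$, put $\phi(i)=\max_{k\in B}d(i,k)$ and $\eta=2\ell\theta\le1/20$. Apply Corollary 4(b) with fresh masks to $z_j$ restricted to $B\times\{i\}$. This gives $e_B(i)\ge0$ with $|e_B(i)-d(i,B)|\le\eta\phi(i)$. Define
$$\rho_B(i)^2=4e_B(i)+4\max_{k\in B}e_B(k).$$
Since $\phi(k)\le4\phi(i)$ for $k\in B$,
$$\phi(i)\le2d(i,B)+2\max_{k\in B}d(k,B)\le\tfrac12\rho_B(i)^2+10\eta\phi(i).$$
Also $\rho_B(i)^2\le20(1+\eta)\phi(i)$. Hence $\phi(i)\le\rho_B(i)^2\le21\phi(i)$, which proves (a). Averaging (7) over $I$ proves (b). ∎

Given $I$ of size $s$, the decoder chooses the anchor minimizing $\bar\rho^{\,2}=\frac1s\sum_{i\in I}\rho_B(i)^2$. If $\bar\rho=0$, the samples in $I$ coincide and their cost is zero. Otherwise let $\sigma$ be the integer power of two with $\sigma/2<\bar\rho\le\sigma$. Then
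$$\sigma^2\lesssim\ell\,d(I,I).\tag{8}$$
We call $(B,\sigma)$ the *chart* of $I$. Since $\sigma\in[\rho_B(i)/\sqrt s,\,2\rho_B(i)]$ for some $i$, all charts belong to an explicit list of length $(np)^C$.

In a chart, let $r_i$ be the least $r\in\{1,2,4,\dots\}$ with $\rho_B(i)\le\sigma r$. Define the rings and their weights by
$$U_r=\{i:r_i=r\},\qquad I_r=I\cap U_r,\qquad\pi_r=|I_r|/s.$$
Since $r_i^2\le1+4\rho_B(i)^2/\sigma^2$, we have $\sum_r\pi_rr^2\le5$. In particular, only the $O(\ell)$ rings with $r\le\sqrt{5s}$ meet $I$. Sums below run over these rings, and
$$\sum_r\pi_rr^2\le5,\qquad\pi_r\le\frac5{r^2},\qquad\sum_{r>R}\pi_rr\le\frac5R,\qquad\sum_rr\sqrt{\pi_r}\lesssim\sqrt\ell.\tag{9}$$
The last bound follows from the Cauchy–Schwarz inequality. Lemma 7(a) gives $d(i,k)\le\sigma^2(r_i+r_k)^2$, so $d(I,I)\lesssim\sigma^2$.

Set $\varepsilon_0=\varepsilon/\ell^2$. By (8), it suffices to estimate $d(I,I)$ within $O(\varepsilon_0\sigma^2)$. We give two ways to do so. In their proofs we fix a chart and rescale so that $\sigma=1$.

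### B. Estimation from triples of samples

If two samples share a coordinate with a member of the anchor, that member supplies a local origin. Let
$$\lambda=1-(1-\nu)^{\lceil s/2\rceil}\gtrsim\min\{1,m/\kappa\},\qquad\theta'=\theta/\sqrt\lambda.$$

**Lemma 8.** *If $\theta'\le\ell^{-4}\varepsilon$, three further masks suffice, with high probability, to estimate $d(I,I)$ within $O(\varepsilon_0\sigma^2)$ for all $I$ of size $s$.*

*Proof.* Let $\Omega$ be the set of coordinates that the first mask selects for some member of $B$. For $j\in\Omega$, let $c_j$ be the $j$-th entry of the first such member. Each coordinate belongs to $\Omega$ independently with probability $\lambda$, and $\ell/\sqrt{\lambda p}\le\theta'$.

For the analysis, define
$$\mathbf u_i=\sqrt{p/|\Omega|}\,(y_{ij}-c_j)_{j\in\Omega}.$$
Then $\|\mathbf u_i-\mathbf u_k\|_2^2$ is the average of $z_j(i,k)$ over $\Omega$. By (2) and Bernstein's inequality, with high probability $|\Omega|=(1\pm O(\theta'))\lambda p$ and this average is $(1\pm O(\theta'))d(i,k)$ for all pairs. Writing $G(i,k)=\langle\mathbf u_i,\mathbf u_k\rangle$, we obtain
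$$d(I,I)=\frac2s\sum_{i\in I}G(i,i)-2\sum_{r,t}\pi_r\pi_tG(I_r,I_t)+O(\theta').\tag{10}$$

The entry $G(i,k)$ is the average over $\Omega$ of $p(y_{ij}-c_j)(y_{kj}-c_j)$. By (2) and Lemma 7(a), each of these terms has magnitude at most $\ell r_ir_k$.

Now use the other two masks. By (3), each $G(i,i)$ can be estimated within $O(\ell\theta'r_i^2)$. By Corollary 4(a), $G(I_r,I_t)$ can be estimated within $O\big(\ell\theta'rt(\pi_r^{-1/2}+\pi_t^{-1/2})\big)$. By (9), the total error in (10) is
$$\lesssim\ell\theta'+\ell\theta'\Big(\sum_rr\sqrt{\pi_r}\Big)\Big(\sum_tt\pi_t\Big)\lesssim\ell^{3/2}\theta'\le\varepsilon_0.\qquad∎$$

### C. Estimation from pairs of samples

For large $\kappa$, triples are too rare. With pairs, the difficult blocks join a few distant samples to many central ones. The central set can be chosen in so many ways that it can fit the noise in such a block. We therefore replace it by a set with nearly the same mean, taken from a short list.

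**Lemma 9.** *If $\theta\le\ell^{-7}\varepsilon^{4/3}$ and $s\ge\varepsilon^{-2}$, four further masks suffice, with high probability, to estimate $d(I,I)$ within $O(\varepsilon_0\sigma^2)$ for all $I$ of size $s$.*

*Proof.* Put $\vartheta=\ell\theta\le\ell^{-3}\varepsilon_0^{4/3}$ and $R=\varepsilon_0^{-1/3}$. We estimate each term of
$$d(I,I)=\sum_{r,t}\pi_r\pi_t\,d(I_r,I_t),$$
and by symmetry assume $t\le r$.

On the samples with $r_i\le r$, the array $z_j$ is bounded by $4\ell r^2$. With the first two masks, Corollary 4(a) gives a *direct estimate* of $d(A,A')$ for all $A\subseteq U_r$ and $A'\subseteq U_t$ of size at most $s$. Its error is
$$\lesssim\vartheta r^2\sqrt{s/\min(|A|,|A'|)}.\tag{11}$$

*Blocks with $r\le R$.* We use the direct estimates. By (9), their total weighted error is
$$\lesssim\vartheta\sum_{t\le r\le R}r^2\big(\sqrt{\pi_r}\,\pi_t+\pi_r\sqrt{\pi_t}\big)\lesssim\vartheta R\le\varepsilon_0.$$

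*Blocks with $r>R$.* For each $t\le r$ and each $a\le s$, set
$$\beta=C_3\vartheta\sqrt{s/a}+(\varepsilon_0r)^2.$$
By (1) and (11), with $C_3$ large, the decoder knows $\|\bar{\mathbf x}_A-\bar{\mathbf x}_{A'}\|_2^2$ within $\beta t^2$ for all $a$-subsets $A,A'$ of $U_t$. It selects a maximal family $\mathcal A$ of such sets whose pairwise estimates exceed $2\beta t^2$. The means of distinct members are then more than $t\sqrt\beta$ apart. For any $a$-subset of $U_t$, the decoder can find a member whose mean is within $t\sqrt{3\beta}$ of its mean.

This family is small. The samples in $U_t$ lie in a ball of radius $t$, so the average of $h$ independent draws from $A$ has expected squared distance at most $t^2/h$ from $\bar{\mathbf x}_A$. For $h=\lceil4/\beta\rceil$, each member thus has an $h$-tuple whose average is within $t\sqrt\beta/2$ of its mean. Distinct members cannot share a tuple. Therefore
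$$|\mathcal A|\le n^h,\qquad h\le1+4(\varepsilon_0r)^{-2}.$$
With the remaining two masks, apply Corollary 4(b) to $\mathcal A$. This estimates $d(A,A')$ for all $A\in\mathcal A$ and all nonempty $A'\subseteq U_r$.

Given $I$, take $a=|I_t|$ and let $A\in\mathcal A$ be the member found for $I_t$. By (1),
$$d(I_r,I_t)=d(A,I_r)+\tfrac12d(I_t,I_t)-\tfrac12d(A,A)+O\big(rt\sqrt\beta\big).$$
Use the new estimate for the first term and direct estimates for the next two. Since $s\pi_r\ge1$, the error is
$$\lesssim\frac{\vartheta r^2}{\sqrt{\pi_t}}\Big(1+\frac1{\varepsilon_0r\sqrt{s\pi_r}}\Big)+rt\Big(\sqrt\vartheta\,\pi_t^{-1/4}+\varepsilon_0r\Big).$$
Multiplication by $\pi_r\pi_t$ turns this into
$$\vartheta\,(\pi_rr^2)\sqrt{\pi_t}+\frac{\vartheta}{\varepsilon_0\sqrt s}\,(r\sqrt{\pi_r})\sqrt{\pi_t}+\sqrt\vartheta\,(\pi_rr)\,(t\pi_t^{3/4})+\varepsilon_0(\pi_rr^2)(t\pi_t).$$
Because $t$ is dyadic and $\pi_t\le5/t^2$, the sums of $\sqrt{\pi_t}$, $t\pi_t^{3/4}$ and $t\pi_t$ are bounded. Summing over $t$ and over $r>R$ with (9) gives
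$$\lesssim\vartheta+\frac{\vartheta\sqrt\ell}{\varepsilon_0\sqrt s}+\frac{\sqrt\vartheta}R+\varepsilon_0\lesssim\varepsilon_0,$$
where we used $\varepsilon_0\sqrt s\ge\ell^{-2}$. ∎

### D. Proof of Theorem 5

If $\kappa\le\varepsilon^{-4}$, then $m\ge\ell^{20}(\varepsilon^{-2}+(\kappa/\varepsilon)^{2/3})$, so
$$\theta'^2\lesssim\frac{\ell^2}m\Big(1+\frac\kappa m\Big)^2\lesssim\ell^{-18}\varepsilon^2.$$
Lemmas 7 and 8 apply. If $\kappa>\varepsilon^{-4}$, then $m\ge\ell^{20}\kappa^{1/2}\varepsilon^{-4/3}\ge\ell^{20}\varepsilon^{-10/3}$, so $\theta^2\lesssim\ell^{-18}\varepsilon^{8/3}$. Lemmas 7 and 9 apply.

In either case, at most ten masks are used. By (8), for large $C_0$ the decoder has numbers $E(I)$ with
$$|E(I)-d(I,I)|\le\tfrac\varepsilon3\,d(I,I)\qquad\text{for all }|I|=s.$$
It returns any configuration $\widehat{\mathbf X}$ whose squared distances satisfy the same inequalities. An isometric copy of $\mathbf X$ in $\mathbb R^n$ is feasible. The costs of each $s$-set in the two configurations agree within a factor $1\pm\varepsilon$.

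For $|I|>s$, the cost of $I$ is the average cost of its $s$-subsets multiplied by $(|I|-1)/(s-1)$. The guarantee therefore extends to $I$. ∎

## VI. K-means Clustering from Sparsified Data

For clusters $I_1,\dots,I_K$ with centers $\boldsymbol\mu_q$, put $\boldsymbol\mu'_q=\mathbf{HD}\boldsymbol\mu_q$. The K-means objective and the sparsified objective of [1] are
$$J=\sum_q\sum_{i\in I_q}\|\mathbf x_i-\boldsymbol\mu_q\|_2^2,\qquad J'=\sum_q\sum_{i\in I_q}\sum_{j\in S_i}(y_{ij}-\mu'_{qj})^2.$$

### A. Minimizing the sparsified objective

A single outlier can mislead $J'$, however many samples there are.

**Proposition 10.** *Let $\mathbf H$ be a Hadamard matrix, $K=3$, $n=3s+1$, $m\le\sqrt p/10$ and $sm\ge\ell p$. For every $L$ there is a data set with the following properties. Its unconstrained optimal clustering has clusters of size at least $s$ and cost below $1$. With probability at least $0.9$, every partition minimizing $J'$ has true cost above $L$.*

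*Proof.* Take $\mathbf x_i=a_i\mathbf e_1$. Three groups $G_1,G_2,G_3$ of size $s$ have $a_i=0$, $2/\sqrt s$ and $R$, respectively. One further sample $o$ has $a_o=R+1$. Then $y_{ij}=\pm a_i/\sqrt p$, with a sign depending only on $j$.

Call a partition *mixed* if some cluster meets both $G_1\cup G_2$ and $G_3\cup\{o\}$. Its cost is at least $(R-2)^2/2$. An unmixed partition keeps one of these two sets in a single cluster, at cost $2$ or $s/(s+1)$ respectively. For large $R$, the optimum is therefore $(G_1,G_2,G_3\cup\{o\})$.

With high probability, each coordinate is observed by at least $s\gamma/2\ge1$ members of each group. The cluster $G_1\cup G_2$ then contributes at least $\gamma$ to $J'$, and $G_3\cup\{o\}$ contributes at least $\gamma/2$. So every unmixed partition has $J'\ge\gamma/2$.

Let $W=\{i\in G_1:S_i\cap S_o\ne\emptyset\}$. Since $\mathbb E|W|\le sm^2/p\le s/100$, we have $|W|<s/8$ with probability at least $0.92$. Consider the mixed partition
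$$(G_1\setminus W)\cup\{o\},\qquad G_2\cup W,\qquad G_3.$$
The observed entries of its first and third clusters can be fitted exactly. Hence it achieves $J'\le4\gamma|W|/s<\gamma/2$, and every minimizer is mixed. Now take $R$ large. ∎

### B. Clustering the surrogate

> **Algorithm 1: K-means from sparsified data**
>
> **Input:** the sparsified data, $K$, $s$ and $\varepsilon$.
>
> 1. Compute an $(\varepsilon,s)$-surrogate $\widehat{\mathbf X}$.
> 2. Partition $\widehat{\mathbf X}$ into $K$ clusters $I_q$ of size at least $s$, with cost at most $\Lambda$ times the least possible.
> 3. With a fresh mask, let $\mu'_{qj}$ be the average of the selected entries $y_{ij}$, $i\in I_q$.
> 4. Return the clusters $I_q$ and the centers $\boldsymbol\mu_q=(\mathbf{HD})^T\boldsymbol\mu'_q$.

Line 2 is a problem on complete data. Exhaustive search gives $\Lambda=1$, and for fixed $K$ and $\varepsilon$ the algorithm of [18] gives $\Lambda=1+\varepsilon$ in polynomial time. Line 3 is the center update of [1], applied to entries that played no part in choosing the clusters.

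**Theorem 11.** *Let $0<\varepsilon\le1/2$, $s\ge\varepsilon^{-2}$ and $Ks\le n$. For every $\mathbf X$, Algorithm 1 with the decoder of Theorem 5 satisfies the following.*

*(a) If $m\ge\ell^{20}\Phi(\varepsilon,\kappa)$, then $\sum_q\operatorname{cost}_{\mathbf X}(I_q)\le(1+4\varepsilon)\Lambda\,\mathrm{OPT}_{K,s}$ with high probability.*

*(b) If $m\ge\ell^{21}(\varepsilon^{-2}+\kappa/\varepsilon)$, then $J\le(1+7\varepsilon)\Lambda\,\mathrm{OPT}_{K,s}$ with probability at least $0.99$.*

*Proof.* Part (a) follows from Theorem 5 and $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$.

Since $\Phi\le2(\varepsilon^{-2}+\kappa/\varepsilon)$, the hypothesis of (b) implies that of (a). With high probability, each average in line 3 has at least $\nu s/2$ terms. Given their number, these terms are a uniform sample without replacement from the cluster. The average is thus unbiased, and its variance is at most $2/(\nu s)$ times the variance of that coordinate within the cluster. Conditionally on the counts,
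$$\mathbb E\sum_q|I_q|\,\|\boldsymbol\mu_q-\bar{\mathbf x}_{I_q}\|_2^2\le\frac{48\kappa}m\sum_q\operatorname{cost}_{\mathbf X}(I_q).$$
The sum on the left equals $J-\sum_q\operatorname{cost}_{\mathbf X}(I_q)$. By Markov's inequality, it exceeds $\varepsilon\sum_q\operatorname{cost}_{\mathbf X}(I_q)$ with probability at most $48\ell^{-21}$. Combine this with (a). ∎

## VII. Lower Bounds

A *linear scheme* reveals $\mathbf P_i$ and $\mathbf P_i\mathbf x_i$ for each $i$. Here the $\mathbf P_i$ are orthogonal projections of rank $m$, with any joint distribution that is independent of the data. Preconditioned sparsification and a shared random projection are both examples.

**Theorem 12.** *There is $c>0$ such that the following holds for $\varepsilon\le c$, $\min(s,p)\ge\varepsilon^{-2}$ and $n=2s$.*

*(a) Suppose that, for every $\mathbf X$, a decoder of the sparsified data returns with probability at least $2/3$ two clusters of size $s$ whose cost is at most $(1+\varepsilon)\mathrm{OPT}_{2,s}$. Then $m\ge c\,\Phi(\varepsilon,\kappa)$. This holds for every data-independent orthogonal preconditioner.*

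*(b) Suppose that, for every $\mathbf X$, a decoder of a linear scheme returns with probability at least $2/3$ two clusters of size $s$ and centers with $J\le(1+\varepsilon)\mathrm{OPT}_{2,s}$. Then $m\ge c\,(\varepsilon^{-2}+\kappa/\varepsilon)$.*

A surrogate yields a near-optimal bisection, so part (a) also shows that Theorem 5 is sharp up to logarithms.

*Proof.* **Step 1: the instance.** Let $r\in\{1,\varepsilon^{-1/3}\}$ and $b=L\varepsilon r$. The large constant $L$ is fixed before $c$, so we may assume $br\le1/8$. Put $n_0=\lfloor s/(2r^2)\rfloor\ge s/(4r^2)$ and
$$\mathbf x_i=\mathbf v+a_i\mathbf u+\mathbf g_i,\qquad\mathbf u\sim\mathcal N(\mathbf 0,\mathbf I/p),\qquad\mathbf v\sim\mathcal N(\mathbf 0,r^4\mathbf I/p).$$
There are two kinds of samples.

- The $2n_0$ *poles* have $\mathbf g_i=\mathbf 0$. Half have $a_i=r$ and half have $a_i=-r$, and these signs are known.
- The other $N=2(s-n_0)\ge s$ samples are *light*, with $\mathbf g_i\sim\mathcal N(\mathbf 0,\mathbf I/p)$. They are grouped in pairs. Each pair has coefficients $(b,-b)$ or $(-b,b)$, chosen uniformly.

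All these choices are independent.

**Step 2: a good bisection reveals the signs.** Represent a bisection by $\chi\in\{\pm1\}^n$ with $\sum_i\chi_i=0$. Its cost is
$$\operatorname{cost}_{\mathbf X}([n])-\frac1n\Big\|\sum_i\chi_i\mathbf x_i\Big\|_2^2.$$
Let $W(\chi)=\sum_i\chi_ia_i$. Its maximum $W_*=2n_0r+bN\in[s/(2r),\,2s/r]$ is attained by the bisection $\chi_i=\operatorname{sign}a_i$.

Let $\mathbf G$ have columns $\mathbf g_i$. By Markov's inequality and the Gaussian facts in Appendix A, with probability at least $0.99$,
$$\tfrac12\le\|\mathbf u\|_2^2\le2,\qquad\sum_i|\langle\mathbf u,\mathbf g_i\rangle|\lesssim\frac s{\sqrt p},\qquad\|\mathbf G\|_2^2\lesssim1+\frac sp,\qquad\|\mathbf G\|_F^2\lesssim s.$$
On this event $\operatorname{cost}_{\mathbf X}([n])\lesssim s$, and for every bisection,
$$\bigg|\Big\|\sum_i\chi_i\mathbf x_i\Big\|_2^2-W(\chi)^2\|\mathbf u\|_2^2\bigg|\lesssim\frac{s^2}{\sqrt p}+s+\frac{s^2}p\lesssim\varepsilon s^2.$$
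A $(1+\varepsilon)$-optimal bisection therefore has $W_*^2-W(\chi)^2\lesssim\varepsilon s^2$. Thus
$$W_*-|W(\chi)|\lesssim\varepsilon rs=bs/L,\tag{12}$$
with a constant independent of $L$.

Orient $\chi$ so that the poles contribute a nonnegative amount to $W(\chi)$. Then $W(\chi)\ge-bN\ge-W_*/2$, and (12) forces $W(\chi)>0$. Each light sample with the wrong sign lowers $W$ by $2b$. For large $L$, at most $0.01N$ signs are therefore wrong. Including the failure events, the expected fraction of wrong signs is at most $1/3+0.02<0.4$.

Suppose that changing one light sign, with all other signs fixed arbitrarily, always moved the law of the observations by at most $1/20$ in total variation. Reversing a pair would then move it by at most $1/10$. Each sign would be wrong with probability at least $0.45$, a contradiction. By Pinsker's inequality, changing the sign of some light sample $i$ gives, for some choice of the other signs, a Kullback–Leibler divergence
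$$\mathrm{KL}\ge1/200.\tag{13}$$

**Step 3: the case $r=1$.** Revealing $\mathbf u$ and $\mathbf v$ can only increase the divergence. For any linear scheme,
$$\mathrm{KL}\le2b^2p\,\mathbb E\|\mathbf P_i\mathbf u\|_2^2=2b^2m.$$
By (13), $m\gtrsim\varepsilon^{-2}$ in both parts of the theorem.

**Step 4: the case $r=\varepsilon^{-1/3}$.** The instance is rotation invariant, so the preconditioner may be ignored. Given the sets $S_k$, different coordinates are independent, and only the $m$ coordinates in $S_i$ contribute to the divergence.

Fix one of them and multiply its entries by $\sqrt p$. Sample $i$ shows $v\pm bu+g$, where $u,g$ are standard normal and $v$ has variance $r^4$. Given the entries of the other samples observing this coordinate, $(v,u)$ is Gaussian with some mean $(\hat v,\hat u)$ and covariance $\Sigma$. Under the two signs, the entry of sample $i$ has conditional means $\hat v\pm b\hat u$ and variances
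$$V_\pm=1+\Sigma_{vv}\pm2b\Sigma_{vu}+b^2\Sigma_{uu}\ge1.$$
By the formula for the divergence between Gaussians, this coordinate contributes at most
$$2b^2\,\mathbb E\hat u^2+\frac{(V_+-V_-)^2}{2V_+V_-}.$$
There are four cases, according to the other samples that observe the coordinate.

1. *There are none.* Then $\hat u=0$ and $\Sigma_{vu}=0$, and the contribution is zero.

2. *There are $k\ge1$, all light.* If their coefficients sum to $a$, then $|a|\le kb$ and
$$\Sigma^{-1}=\begin{pmatrix}r^{-4}+k&a\\a&1+kb^2\end{pmatrix}.$$
The determinant is at least $k$, so $|\Sigma_{vu}|\le b$. Also $\Sigma_{uu}\ge1/(1+kb^2)$, so $\mathbb E\hat u^2=1-\Sigma_{uu}\le kb^2$. The contribution is $O(kb^4)$.

3. *There is one, a pole with coefficient $a=\pm r$.* Then $\mathbb E\hat u^2=1/(1+r^2)$ and $V_\pm=1+(a\mp b)^2\Sigma_{uu}$, with $\Sigma_{uu}\in[1/2,1]$. The contribution is $O(b^2/r^2)$.

4. *There are at least two, including a pole.* Revealing $u$ and $v$ bounds the contribution by $2b^2$.

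The expected number of other light observers is at most $2m/\kappa$. Case 3 has probability at most $m/(\kappa r^2)$, and case 4 has probability at most $2m^2/(\kappa^2r^2)$. Hence
$$\mathrm{KL}\lesssim\frac{m^2}\kappa\Big(b^4+\frac{b^2}{r^4}\Big)+\frac{m^3}{\kappa^2}\,\frac{b^2}{r^2}\lesssim L^4\Big(\frac{m^2\varepsilon^{8/3}}\kappa+\frac{m^3\varepsilon^2}{\kappa^2}\Big).$$
By (13), $m\gtrsim\min\{\kappa^{1/2}\varepsilon^{-4/3},(\kappa/\varepsilon)^{2/3}\}$. With Step 3, this proves (a).

**Step 5: centers.** Take $s$ samples $\mathbf x_i=\mathbf v+\mathbf g_i$, where $\mathbf v$ and the $\mathbf g_i$ are independent $\mathcal N(\mathbf 0,\mathbf I/p)$ vectors. Place the other $s$ samples at one fixed, sufficiently distant point. With probability at least $0.98$, we have $\mathrm{OPT}_{2,s}\le2s$ and every $(1+\varepsilon)$-optimal solution separates the two groups. Its center $\boldsymbol\mu$ for the first group must then satisfy $\|\boldsymbol\mu-\bar{\mathbf x}\|_2^2\le2\varepsilon$, where $\bar{\mathbf x}$ is the mean of that group.

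Put $\mathbf M=\sum_{i\le s}\mathbf P_i$. Given the observations, $\mathbf v$ is Gaussian with covariance $p^{-1}(\mathbf I+\mathbf M)^{-1}$. Moreover,
$$\bar{\mathbf x}=\frac1s\sum_{i\le s}\mathbf P_i\mathbf x_i+\Big(\mathbf I-\frac{\mathbf M}s\Big)\mathbf v+\frac1s\sum_{i\le s}(\mathbf I-\mathbf P_i)\mathbf g_i.$$
The last term is independent of $\mathbf v$ and of the observed values. So $\bar{\mathbf x}$ is conditionally Gaussian, with covariance at least $p^{-1}(\mathbf I-\mathbf M/s)^2(\mathbf I+\mathbf M)^{-1}$.

Let $c_1=1/100$, and suppose that $\varepsilon\le c_1$ and $m\le c_1\kappa/\varepsilon$. Since $\operatorname{tr}\mathbf M=sm$, at least $p/2$ eigenvalues of $\mathbf M$ are at most $2c_1/\varepsilon\le s/2$. On their eigenspace, the conditional covariance is at least $\varepsilon/(12c_1p)$ times the identity. By Anderson's inequality and concentration of the chi-square distribution, any estimate satisfies
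$$\|\boldsymbol\mu-\bar{\mathbf x}\|_2^2\ge\varepsilon/(48c_1)>2\varepsilon$$
with probability at least $0.99$. This contradicts success with probability $2/3$. With Step 3, it proves (b). ∎

**Remark.** A condition on cluster sizes is needed for any finite approximation ratio, even on perfectly separated data. Let $s\ge2$ samples equal $\mathbf u$ and $s$ equal $-\mathbf u$, with $\mathbf u$ Gaussian. Let $\mathbf x_1=-\mathbf x_2$ have a random orientation. With probability at least $1-4m^2/\kappa$, neither $S_1$ nor $S_2$ meets any other $S_k$. The observations are then independent of the orientation. Finding the partition of zero cost with probability $2/3$ therefore requires $m\ge\sqrt{\kappa/12}$.

## VIII. Conclusions

Preconditioned sparsification retains the cost of every large cluster of an arbitrary data set, to relative error. We have determined the number of entries this requires up to logarithms. When centers are also wanted, independent sampling is as good as any data-independent linear compression of the individual samples.

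Three questions remain. First, the optimal decoder takes exponential time, while the semidefinite decoder loses factors in $n/s$ and $1/\varepsilon$. We do not know how much of this loss is necessary. Second, the exponents of $\varepsilon$ in Theorem 12 concern clustering with a size constraint. They might improve under the promise that the unconstrained optimum has large clusters. Third, our logarithmic factors are large, and we have not tested the decoders numerically.

## Appendix A: Standard Inequalities

**Theorem A1** (Bernstein [19]). *Let $S$ be a sum of independent centered random variables, each bounded in magnitude by $L$, with total variance at most $V$. For $u>0$,*
$$\mathbb P\{|S|>\sqrt{2Vu}+Lu\}\le2e^{-u}.$$

**Theorem A2** (Matrix Bernstein [20]). *Let $\mathbf W_j$ be independent centered $n\times n$ matrices with $\|\mathbf W_j\|_2\le L$. Suppose that $\sum_j\mathbb E\mathbf W_j\mathbf W_j^T$ and $\sum_j\mathbb E\mathbf W_j^T\mathbf W_j$ have norm at most $V$. For $u>0$,*
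$$\mathbb P\Big\{\Big\|\sum_j\mathbf W_j\Big\|_2>\sqrt{2Vu}+Lu\Big\}\le2ne^{-u}.$$

Section VII also uses four standard facts.

- A $p\times N$ standard Gaussian matrix has expected spectral norm at most $\sqrt p+\sqrt N$ [21].
- A chi-square variable with $k$ degrees of freedom lies in $[k/2,2k]$ except with probability $2e^{-ck}$ [21].
- Among balls of a given radius, a Gaussian measure gives the most mass to the ball centered at its mean (Anderson's inequality [22]).
- Total variation is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality [17]).

## Appendix B: Proof of Theorem 6

We count semidefinite feasibility problems as solved exactly and do not track bit precision. Put
$$\omega=\frac{n+\sqrt{np}}{sm}\le\ell^{-20}\varepsilon^2,\qquad\varepsilon_1=\varepsilon/\ell^4.$$
Then $1/m\le\omega$ and $\kappa/m^2\le\omega^2$. Hence $2\ell\theta\le\varepsilon_1$, and the hypothesis of Lemma 7 holds.

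Let $\mathcal E$ be the set of matrices $\mathbf E_1+\mathbf E_2$ with $\|\mathbf E_1\|_{\max}\le\varepsilon_1$ and $\|\mathbf E_2\|_2\le\varepsilon_1^2s$. Membership in $\mathcal E$ is a semidefinite constraint of polynomial size. Every $E\in\mathcal E$ satisfies
$$|E(A,B)|\le\varepsilon_1+\frac{\varepsilon_1^2s}{\sqrt{|A||B|}}.\tag{14}$$

**Matrix estimates.** For a fixed array with $|f_j|\le1$, average $F$ over $[p]$, and two fresh masks, let
$$Z(i,k)=\frac1{\nu^2p}\sum_j\xi_{ij}\xi'_{kj}f_j(i,k).$$
We claim that $Z-F\in\mathcal E$ with high probability. Write
$$\xi_{ij}\xi'_{kj}-\nu^2=\nu(\xi_{ij}-\nu)+\nu(\xi'_{kj}-\nu)+(\xi_{ij}-\nu)(\xi'_{kj}-\nu).$$
The first two terms give a matrix $\mathbf E_1$ whose entries are $O(\sqrt{\ell/m})$, by (3). The third gives $\mathbf E_2=(\nu^2p)^{-1}\sum_j\mathbf W_j$, where
$$\mathbf W_j(i,k)=(\xi_{ij}-\nu)(\xi'_{kj}-\nu)f_j(i,k).$$
These matrices are independent and centered. Both $\mathbb E\mathbf W_j\mathbf W_j^T$ and $\mathbb E\mathbf W_j^T\mathbf W_j$ are diagonal, with entries at most $\nu^2n$.

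Except with probability $e^{-3\ell}$, each of the two masks has $O(\nu n+\ell)$ ones in coordinate $j$. In that case $\|\mathbf W_j\|_F\lesssim\nu n+\ell$. Replace $\mathbf W_j$ by zero on the exceptional event and recenter it. This does not increase the variance matrices, and the recentering shifts the sum by at most $pne^{-3\ell}\le1$. Theorem A2 now gives, with high probability,
$$\|\mathbf E_2\|_2\lesssim\frac{\sqrt{\ell\nu^2np}+\ell(\nu n+\ell)}{\nu^2p}\lesssim\ell^2\omega s.$$
The bounds on $\mathbf E_1$ and $\mathbf E_2$ prove the claim.

**Anchors.** In Step 1 of Lemma 7, replace the block constraints by $P-Z^v\in\mathcal E$ and $Q-Z^{4v}\in\mathcal E$, where $Z^v$ is the matrix estimate of $F^v$. The true arrays remain feasible. By (14), any solution satisfies (6), because $6\varepsilon_1\le\alpha$. The remaining steps and the listing of charts take polynomial time.

**The surrogate.** With fresh masks, let $Z$ be the matrix estimate for the array $z_j$. Find a Gram matrix whose squared distances $\hat d$ satisfy the following constraints.

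1. For every anchor $B$, every $i$ and every $k\in B$,
$$\hat d(i,k)\le\rho_B(i)^2,\qquad|\hat d(i,B)-e_B(i)|\le\varepsilon_1\rho_B(i)^2.$$
2. For every chart and every dyadic $r\le\sqrt{5s}$, the restriction of $\hat d-Z$ to the samples with $r_i\le r$, padded with zeros, lies in $4\ell\sigma^2r^2\mathcal E$.

With high probability the true distances are feasible. Let $\hat d$ be any solution, and fix $I$ of size $s$. If $\bar\rho=0$, the first constraint gives $\hat d(I,I)=d(I,I)=0$. Otherwise use the chart of $I$, rescaled so that $\sigma=1$, and consider the blocks with $t\le r$.

By (14) and (9), the blocks with $r\le1/\varepsilon_1$ contribute to $|\hat d(I,I)-d(I,I)|$ an amount
$$\lesssim\ell\sum_{t\le r\le1/\varepsilon_1}r^2\big(\varepsilon_1\pi_r\pi_t+\varepsilon_1^2\sqrt{\pi_r\pi_t}\big)\lesssim\ell\varepsilon_1.$$

For the other blocks, take $i\in U_r$ and $k\in U_t$. In both configurations, sample $i$ is within distance $r$ of every member of $B$, and sample $k$ is within distance $t$. Hence $|d(i,k)-d(i,B)|\le3rt$, and the same holds for $\hat d$. It follows that
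$$|\hat d(i,k)-d(i,k)|\le6rt+2\varepsilon_1r^2.$$
By (9), the weighted sum of these errors over $r>1/\varepsilon_1$ is $O(\varepsilon_1)$.

Finally, (8) gives
$$|\hat d(I,I)-d(I,I)|\lesssim\ell^2\varepsilon_1\,d(I,I),$$
which is at most $\varepsilon\,d(I,I)$ for large $C_0$. Larger clusters follow by averaging over $s$-subsets, as in Theorem 5. ∎
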